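\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{KL}}

\title{A second law for arbitrage-free sequential markets:\\ optimal temperature and metric entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Touzo, Marsili and Zagier bounded the expected gain of informed traders in the binary Glosten-Milgrom model by a temperature times an entropy, and asked whether markets obey such a law in general. We prove one for sequential markets with any number of assets and any menu of orders. We assume that orders are public and that none is profitable on public information. A fraction $\nu$ of traders know a state $Y$ and choose their best order, the others are noise traders, and payoffs are $1$-Lipschitz in $Y$. Then the total expected gain is at most $T_*S[Y]$, where $S[Y]$ is the $\eps$-entropy of $Y$ integrated over $\eps$, and $T_*\le 5/(2\nu)$ is an explicit function of $\nu$ alone. We show that {\em i)} $T_*$ is the best possible constant for every $0<\nu<1$, and {\em ii)} for every $Y$, a protocol of binary options and public announcements extracts at least $\frac{1-\nu}{42\nu}S[Y]$, up to an arbitrarily small error. When the market maker breaks even, the best constant lies between $T$ and $18T$, with $T$ the temperature of the binary model, and it is asymptotic to $\frac52T$ as $\nu\to0$.
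\end{abstract}

The absence of arbitrage says that public information earns nothing. It is silent on what private information can earn. In thermodynamics the corresponding gap has been filled: the work obtained from a measurement is at most the temperature times the information acquired, and suitable feedback protocols approach this bound \cite{PHS}.

Touzo, Marsili and Zagier \cite{TMZ} found a financial counterpart in the Glosten-Milgrom (GM) model \cite{GM}. For one asset of value $Y\in\{0,1\}$, a fraction $\nu$ of informed traders, and noise traders who toss a fair coin, the total gain $G$ of the informed satisfies
\begin{equation}\label{TMZ}
\E[G]\le T\,H[Y],\qquad T=\Bigl(\frac{1+\nu}{2}\log\frac{1+\nu}{1-\nu}\Bigr)^{-1}.
\end{equation}
Carmier \cite{Carmier} extended this to finite times, by proving an inequality for a single trade and summing it with the chain rule. Both proofs rest on the closed form of the binary model. The authors of \cite{TMZ} suggested that \eqref{TMZ} is an instance of a generalised second law for financial markets, and both papers point to markets with several assets as an open direction.

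It is not obvious what such a law should say. The entropy $H[Y]$ is infinite for a continuous value. It also ignores the difference between knowing the first digit of a price and knowing the tenth. As for $T$, it was read off a distribution of orders which is special to the binary model.

This paper shows that the law follows from no-arbitrage and the optimality of informed orders, with no need to solve for prices. For the markets defined in Section~\ref{sec:model},
\begin{equation}\label{main}
\E[G]\le T_*\,S[Y],\qquad S[Y]=\int_0^\infty H_\eps[Y]\,d\eps .
\end{equation}
Here $H_\eps[Y]$ is the information needed to specify all payoffs to within $\eps$, and $T_*$ depends only on $\nu$ (Eq.~\eqref{Tstar}). The bound does not involve the horizon, the number of securities or the distribution of noise orders. For a binary asset $S[Y]=H[Y]$.

We also show that both factors are the right ones. The temperature $T_*$ cannot be lowered for any $\nu$. The entropy $S[Y]$ is, for every $Y$ and up to an absolute constant when $\nu\le\frac12$, the largest gain that any market allows, in units of $1/\nu$. It therefore has the same operational meaning as entropy has in work extraction.

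The closest mathematical work comes from learning theory. Russo and Van Roy \cite{RVR} charge the regret of each decision to the information it reveals. Asadi, Abbe and Verd\'u \cite{AAV} sum mutual informations over scales. Both obtain square roots of information, whereas \eqref{main} is linear. Regret bounds that are independent of the horizon were recently obtained for a learner who watches an optimising agent, through a multiscale entropy bound by Dewasurendra \cite{Dew}, and for linear payoffs in \cite{Cai,Sakaue}. That problem is close to the case $\nu=1$ of ours. Here a fixed fraction of the observations, possibly almost all, is noise, and we determine the exact constant as well as a converse for each prior.

Section~\ref{sec:model} defines the markets. Section~\ref{sec:thermo} introduces the entropy and the temperature, states the results, and applies them to factor models and to diversification. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what remains open.

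\section{Sequential markets without arbitrage}\label{sec:model}

The state $Y$ is a random point of a complete separable metric space with distance $d$, and $\E[d(Y,y_0)]<\infty$ for some point $y_0$. It may be one asset value, a vector of values, or a signal on which expected payoffs depend.\footnote{Logarithms are natural. We write $H[\cdot]$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $\KL$ for relative entropy. Orders and announcements take values in standard Borel spaces, and all functions and kernels are jointly measurable. As in \cite{TMZ}, the market maker is ``she'' and a trader is ``he''.}

Each time step $t=1,2,\dots$ may open with a public announcement, which can depend on $Y$ in any way. Let $\G_t$ be the public information at that point. Using $\G_t$, the market maker posts a menu $\phi_t(x,y)$, the net profit of order $x$ in state $y$. An order can specify a security or portfolio, a direction and a size. The menu always contains abstention, whose profit is $0$. One trader then arrives and submits an order $X_t$, which everybody observes, even if it is an abstention. Let $\F_t$ be generated by $\G_t$ and $X_t$. We put $U_t=1$ if the trader is informed and $U_t=0$ otherwise.

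Fix $0<\nu<1$. By a {\em market} we mean such a process with the following four properties.
\begin{itemize}
\item[(A1)] {\em Units.} $|\phi_t(x,y)-\phi_t(x,y')|\le d(y,y')$ for all $x,y,y'$.
\item[(A2)] {\em No arbitrage.} $\E[\phi_t(x,Y)\,|\,\G_t]\le0$ for every order $x$.
\item[(A3)] {\em Noise traders.} $P(U_t=1\,|\,Y,\G_t)=\nu$, and given $\G_t$ and $U_t=0$, the order $X_t$ is independent of $Y$.
\item[(A4)] {\em Informed traders.} If $U_t=1$, then $\phi_t(X_t,Y)=g_t(Y)$, where $g_t(y)=\sup_x\phi_t(x,y)\ge0$.
\end{itemize}
Condition (A1) gives $d$ its meaning: two states are far apart if some order pays very differently in them. The law of noise orders is arbitrary and may react to the quotes and to the past. Ties may be broken in any way. The market maker may charge fees or act as a monopolist, provided (A2) holds. The gain of informed traders is
\[
G_t=\sum_{s\le t}U_s\,g_s(Y),\qquad G=\lim_{t\to\infty}G_t .
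\]
We speak of a {\em GM market} if, in addition, the market maker breaks even on each order:
\begin{equation}\label{even}
\E[\phi_t(X_t,Y)\,|\,\F_t]=0 .
\end{equation}
Then $\E[G]$ is also the expected loss of the noise traders.

The model of \cite{TMZ} is the simplest GM market, and we shall use it as a building block. Suppose that an option pays $r$ or $0$, with current probabilities $\theta$ and $1-\theta$. Informed traders buy in the first case and sell in the second, and noise traders toss a fair coin. A buy order has probability $\pi=\frac{1-\nu}2+\nu\theta$. The ask and the bid that break even are
\[
a=\frac{r\theta(1+\nu)}{2\pi},\qquad b=\frac{r\theta(1-\nu)}{2(1-\pi)},\qquad 0\le b\le r\theta\le a\le r .
\]
With $h$ the binary entropy function, the expected gain $\gamma$ of this step and the information $\iota$ that it reveals are
\begin{equation}\label{binary}
\gamma=\frac{r\nu(1-\nu)\theta(1-\theta)}{2\pi(1-\pi)},\qquad \iota=h(\pi)-h\Bigl(\frac{1-\nu}2\Bigr),
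\end{equation}
as in \cite{Carmier}. Bounding relative entropy by the $\chi^2$ divergence gives $\iota\le\nu^2\theta(1-\theta)/(\pi(1-\pi))$. Hence
\begin{equation}\label{kappa}
\gamma\ge\kappa\,r\,\iota,\qquad \kappa=\frac{1-\nu}{2\nu}.
\end{equation}

\section{The Information Thermodynamics of sequential markets}\label{sec:thermo}

\subsection{Entropy at finite resolution}

An {\em $\eps$-description} of $Y$ is a random variable $Z$ with countably many values, together with Borel sets $C_z$ of diameter at most $\eps$, such that $Y\in C_Z$ almost surely. It may be a random function of $Y$. Unless stated otherwise, it is taken independent of the market given $Y$. Following Kolmogorov \cite{Kol} (see also \cite{PR}), the $\eps$-entropy is
\[
H_\eps[Y]=\inf_Z I(Z;Y),
\]
where the infimum runs over $\eps$-descriptions. We define
\begin{equation}\label{S}
S[Y]=\int_0^\infty H_\eps[Y]\,d\eps,\qquad S_t[Y]=\int_0^\infty\inf_Z I(Z;\F_t)\,d\eps .
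\end{equation}
Both integrands are nonincreasing in $\eps$, and $S_t[Y]\le S[Y]$ by data processing. The quantity $S_t[Y]$ measures what the public has learnt by time $t$. If distinct states are at distance $1$, then $S[Y]=H[Y]$ and $S_t[Y]=I(Y;\F_t)$. In general $S$ is measured in money: each nat is weighted by the size of the payoff differences that it resolves.

\subsection{The temperature}

For $0<\lambda<1$ let
\[
j(\nu,\lambda)=\nu\log(1+\lambda)+(1-\nu)\log(1-\lambda)+\frac{\lambda(1-\lambda)}{1+\lambda},
\]
and define
\begin{equation}\label{Tstar}
\boxed{\;T_*=\frac{\nu}{J(\nu)},\qquad J(\nu)=\max_{0<\lambda<1}j(\nu,\lambda).\;}
\end{equation}
The function $j$ is concave in $\lambda$. Its maximiser is the unique solution in $(0,1)$ of
\begin{equation}\label{lambda}
1-\nu=\frac{(2+\lambda)(1-\lambda)^2}{2(1+\lambda)} .
\end{equation}
From now on $\lambda$ denotes this solution, and
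\[
\beta=\log(1+\lambda),\qquad w=\frac{1-\lambda}{1+\lambda},\qquad\text{so that}\qquad J(\nu)=\beta-\lambda+(1-\nu)\log w+1-w .
\]
For $0<s\le\frac25$ we have
\[
j(\nu,s)\ge 2\nu s-\frac52s^2+\frac{2s^3}{1+s}-\frac{s^3}{3(1-s)}\ge2\nu s-\frac52s^2 .
\]
Taking $s=2\nu/5$ gives
\begin{equation}\label{Jlow}
J(\nu)\ge\frac25\nu^2,\qquad T_*\le\frac5{2\nu}.
\end{equation}
As $\nu\to0$, Eq.~\eqref{lambda} gives $\lambda\sim2\nu/5$, so $T_*\sim5/(2\nu)$, while $T\sim1/\nu$. As $\nu\to1$ we find $T_*\to1/\log2$, that is, one unit of money per bit.

\subsection{The Gain of Informed Traders}

\begin{theorem}[The second law]\label{t1}
In every market and at every time $t$,
\begin{equation}\label{law}
\boxed{\;\E[G_t]\le T_*\,S_t[Y]\le T_*\,S[Y].\;}
\end{equation}
In a GM market the same inequalities also hold with $18T$ in place of $T_*$. If $\nu$ is replaced in (A3) by a $\G_s$-measurable fraction $\nu_s\in(0,1)$, then every market satisfies the Clausius inequality
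\begin{equation}\label{clausius}
\sum_{s\le t}\E\Bigl[\frac{G_s-G_{s-1}}{T_*(\nu_s)}\Bigr]\le S_t[Y].
\end{equation}
\end{theorem}

The mechanism is simple. Whatever informed traders earn, an order placed blindly earns nothing, so each order must be a clear mistake in some states. In those states, and in all nearby ones, only noise traders submit it. Its frequency therefore reveals information, at every resolution finer than the size of the mistake.

\begin{theorem}[The temperature is optimal]\label{t2}
For every $0<\nu<1$, the supremum of $\E[G]/S[Y]$ over all states and markets with $0<S[Y]<\infty$ equals $T_*$. It is approached with finitely many states, orders and trading steps, and without announcements. The same supremum over GM markets, denoted $T_{\rm GM}$, satisfies
\begin{equation}\label{TGM}
\max\{T,\;w^2T_*\}\le T_{\rm GM}\le\min\{18T,\;T_*\}.
\end{equation}
In particular $T_{\rm GM}/T\to5/2$ as $\nu\to0$.
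\end{theorem}

So the temperature of \cite{TMZ} governs all GM markets up to a bounded factor, and the factor cannot be dropped. The last theorem is the analogue of optimal work extraction.

\begin{theorem}[The entropy can be extracted]\label{t3}
For every state $Y$ and every $0<\nu<1$, the supremum $G_{\max}$ of $\E[G]$ over all markets satisfies
\begin{equation}\label{twosided}
\boxed{\;\frac{1-\nu}{42\,\nu}\,S[Y]\le G_{\max}\le\frac5{2\nu}\,S[Y].\;}
\end{equation}
The lower bound already holds for the supremum over GM markets that use public announcements and trade one binary option at a time. In particular, $G_{\max}$ is finite if and only if $S[Y]$ is.
\end{theorem}

We give two applications.

{\em Factor models.} Let $Y$ lie in a ball of radius $R$ in a normed space of dimension $k$. The usual volume bound on covering numbers gives $H_\eps[Y]\le k\log(6R/\eps)$ for $\eps<2R$, and $H_\eps[Y]=0$ for larger $\eps$. Hence $S[Y]\le2(1+\log3)kR$ and
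\[
\E[G]\le 11\,kR/\nu .
\]
This holds however many $1$-Lipschitz derivatives are written on the $k$ factors, and however long they trade.

{\em Diversification.} Let $Y$ be real with variance $\sigma^2$. The integer $Z$ nearest to $(Y-\E[Y])/\eps$ is an $\eps$-description, with $\E[Z^2]\le v=4\sigma^2/\eps^2$. An integer variable with this second moment has entropy $O(\log(2+v))$, and $O(v\log(2/v))$ when $v\le1$. Integrating gives $S[Y]\le C\sigma$ for an absolute constant $C$.

Now take $n$ independent fair binary assets. If they are traded separately, in rotation, as in Section~\ref{sec:model}, then \eqref{kappa} gives $\E[G]\ge\kappa n\log2$. If only claims on their sum are traded, then $\E[G]=O(\sqrt n/\nu)$, whatever $1$-Lipschitz tranches are offered. Pooling thus removes all but a fraction $O(n^{-1/2})$ of the gain at fixed $\nu$, and tranching cannot restore it. This addresses the question on diversification raised at the end of \cite{TMZ}.

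\section{Inequalities and extremal markets for the expected gain}\label{sec:proofs}

Throughout, $\psi(s)=s\log s-s+1\ge0$. Since $c\,\psi(s/c)\ge0$, we have
\begin{equation}\label{tangent}
\psi(s)\ge s\log c+1-c\qquad(s\ge0,\ c>0).
\end{equation}

\medskip
{\bf 1.} We begin with a single trade. Condition on $\G_t$ and drop the time index. By (A1) and (A2), $\phi(x,y)\le\E[d(y,Y)]$. So $g$ is finite and $1$-Lipschitz, and $\E[g(Y)]<\infty$. Let $(Z_\eps)_{\eps>0}$ be $\eps$-descriptions, chosen piecewise constant in $\eps$, and put
\[
\I=\int_0^\infty I(Z_\eps;X)\,d\eps .
\]

\begin{Prop}
We have $J(\nu)\,\E[g(Y)]\le\I$. If \eqref{even} holds, then also $\nu\,\E[g(Y)]\le18\,T\,\I$.
\end{Prop}

\begin{proof}
Let $u(x)=P(U=0\,|\,X=x)$, so that $\E[u(X)]=1-\nu$. Define the size of the mistake $x$ in state $y$ by
\[
\Delta(x,y)=\max\Bigl\{\frac{g(y)-\phi(x,y)}2,\;-\phi(x,y)\Bigr\}\ge0 .
\]
Treating the cases $\phi\ge-g$ and $\phi<-g$ separately, we see that
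\begin{equation}\label{identity}
\Delta+\min\{\Delta,g\}=g-\phi .
\end{equation}
If $\Delta(x,y)>\eps$ and $d(y,y')\le\eps$, then $x$ is not optimal at $y'$. Indeed, either
\[
\phi(x,y')\le\phi(x,y)+\eps<g(y)-\eps\le g(y'),\qquad\text{or}\qquad \phi(x,y')\le\phi(x,y)+\eps<0\le g(y').
\]

Fix $\eps$ and write $Z=Z_\eps$. Let $L(z,x)=P(Z=z\,|\,X=x)/P(Z=z)$. By (A3),
\[
L(z,x)=u(x)+\frac{P(Z=z,\,U=1\,|\,X=x)}{P(Z=z)} .
\]
Consider the orders $x$ with $\Delta(x,y)>\eps$ for some $y\in C_z$. They form a measurable set, by continuity in $y$ and separability. None of them is optimal anywhere in $C_z$. By (A4), $L(z,x)=u(x)$ for almost every such $x$.

Let $X'$ be a copy of $X$ independent of $(Y,Z)$. Abbreviate $L=L(Z,X')$, $u=u(X')$, $\Delta=\Delta(X',Y)$, $\phi=\phi(X',Y)$, $g=g(Y)$ and $m=\min\{\Delta,g\}$. Then
\begin{equation}\label{facts}
I(Z;X)=\E[\psi(L)],\qquad \E[L\,|\,Y,Z]=1,\qquad L=u\ \text{ a.s.\ on }\{\Delta>\eps\}.
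\end{equation}
We claim that, almost surely,
\[
\psi(L)\ge\one_{g>\eps}\,(\beta L-\lambda)+\one_{\Delta>\eps}\,\psi(u)+\one_{m>\eps}\,(\lambda-\beta u).
\]
On $\{\Delta>\eps\}$ this is an equality. Elsewhere it follows from $\psi\ge0$ and from \eqref{tangent} with $c=1+\lambda$. Take expectations, use \eqref{facts}, and integrate over $\eps$. Since $\lambda-\beta u\ge0$, this gives
\begin{equation}\label{integrated}
\I\ge(\beta-\lambda)\,\E[g]+\E\bigl[\Delta\,\psi(u)+m\,(\lambda-\beta u)\bigr].
\end{equation}
Put
\[
F(u)=\min\Bigl\{\psi(u),\;\frac{\psi(u)+\lambda-\beta u}2\Bigr\}\ge0 .
\]
Because $0\le m\le\Delta$, the last bracket in \eqref{integrated} is at least $(\Delta+m)F(u)$, which equals $(g-\phi)F(u)$ by \eqref{identity}. By (A2), its expectation is at least $\E[g]\,\E[F(u)]$.

It remains to bound $F$. Apply \eqref{tangent} with $c=w$, and then with $c=(1+\lambda)w^2$. Using $(1+\lambda)(1+w)=2$, we get
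\[
\psi(u)\ge u\log w+1-w,\qquad \psi(u)+\lambda-\beta u\ge2u\log w+2(1-w).
\]
Thus $\E[F(u)]\ge(1-\nu)\log w+1-w$, and \eqref{integrated} becomes $\I\ge J(\nu)\E[g]$.

Now assume \eqref{even}. For $\nu\le15/16$, Eq.~\eqref{Jlow} gives $T_*/T\le\frac52(1+\nu)\operatorname{artanh}(\nu)/\nu<9$, and there is nothing more to prove. For larger $\nu$, put
\[
\eta=\sqrt{1-\nu}\le\tfrac14,\qquad \ell=\log(1/\eta),\qquad B=\{x:u(x)>\eta\}.
\]
By Markov's inequality, $P(X\in B)\le\eta$. We split $\nu\E[g]=\E[Ug]$ according to whether $X\in B$.

Outside $B$, Eq.~\eqref{even} equates the informed gain with the loss of noise traders. Moreover \eqref{facts} gives $\I\ge\E[\Delta\psi(u)]$. Since $\psi$ decreases on $[0,1]$,
\[
\E[Ug\,\one_{X\notin B}]=\E[-\phi\,u\,\one_{u\le\eta}]\le\eta\,\E[\Delta\one_{u\le\eta}]\le\frac{\eta}{\psi(\eta)}\,\I\le\frac{\I}{\ell}.
\]
The last step uses $\psi(\frac14)>\frac25$ and $\eta\ell\le1/e$.

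For orders in $B$, the variational formula for relative entropy, applied to $\ell\one_B$, gives
\[
\ell\,P(X\in B\,|\,Z_\eps)\le\KL(P_{X|Z_\eps}\|P_X)+\log2 .
\]
The event that $g>2\eps$ somewhere in the cell $C_{Z_\eps}$ is determined by $Z_\eps$. It contains $\{g(Y)>2\eps\}$ and is contained in $\{g(Y)>\eps\}$. Therefore
\[
\ell\,P\bigl(g(Y)>2\eps,\,X\in B\bigr)\le I(Z_\eps;X)+P\bigl(g(Y)>\eps\bigr)\log2 .
\]
Integrating, $\ell\,\E[g\one_{X\in B}]\le2(\I+\E[g]\log2)\le6\,\I$, because $J(\nu)\ge\frac25(\frac{15}{16})^2>\frac12\log2$.

Altogether $\nu\E[g]\le7\,\I/\ell$. Finally $1/T\le\log2+2\ell\le\frac52\ell$, which gives the constant $18$.
\end{proof}

\medskip
{\bf 2.} We now prove Theorem~\ref{t1}, summing over time as in \cite{Carmier}. An $\eps$-description remains one after conditioning on $\G_s$. Also $\E[G_s-G_{s-1}\,|\,\G_s]=\nu_s\E[g_s(Y)\,|\,\G_s]$. So the Proposition and the chain rule give
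\[
\sum_{s\le t}\E\Bigl[\frac{G_s-G_{s-1}}{T_*(\nu_s)}\Bigr]\le\int_0^\infty\sum_{s\le t}I(Z_\eps;X_s\,|\,\G_s)\,d\eps\le\int_0^\infty I(Z_\eps;\F_t)\,d\eps .
\]
Announcements only add nonnegative terms to the chain rule.

Fix $c>1$. For $\eps\in[c^k,c^{k+1})$, $k\in\mathbb Z$, use a $c^k$-description that nearly attains the infimum in \eqref{S}, with errors that sum to an arbitrarily small amount. By monotonicity of that infimum, the right side is at most $c\,S_t[Y]$ plus this error. Letting $c\to1$ proves \eqref{clausius} and \eqref{law}. The second half of the Proposition gives the statement for GM markets in the same way. \qed

\medskip
{\bf 3.} To prove Theorem~\ref{t2}, we first find order distributions for which the inequalities of item~1 are nearly tight. Besides abstention, which will not be used, take the $K=n+2$ orders $+,-,1,\dots,n$. Set
\[
\begin{array}{lll}
P(\pm)=\dfrac{1+\lambda}4,\qquad & u(\pm)=(1+\lambda)w^2,\qquad & \alpha_\pm=\dfrac12,\\[3mm]
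P(i)=\dfrac{1-\lambda}{2n}, & u(i)=w, & \alpha_i=1\qquad(1\le i\le n).
\end{array}
\]
Then $0<u<1$, and $\sum_xu(x)P(x)=1-\nu$ by \eqref{lambda}. Noise traders will use the law $uP/(1-\nu)$.

For each order $\xi$, let $Q_\xi$ be the probability law with $Q_\xi(\xi)=u(\xi)P(\xi)$ that is proportional to $P$ on the other orders. It describes a state in which informed traders avoid $\xi$. The constant of proportionality is $1+\lambda$ for $\xi=\pm$, and $1+O(1/n)$ otherwise. In all cases $Q_\xi\ge uP$. Hence
\begin{align}
\sum_\xi\alpha_\xi\KL(Q_\xi\|P)&=\frac{1+\lambda}4\,\psi\bigl((1+\lambda)w^2\bigr)+\frac{3-\lambda}4\,\psi(1+\lambda)+\frac{1-\lambda}2\,\psi(w)+O(1/n)\nonumber\\
&=J(\nu)+O(1/n).\label{cost}
\end{align}
To check the last line, expand $\psi$. The coefficient of $\beta$ is $1$, that of $\log w$ is $1-\nu$, and the remaining terms add up to $\lambda(1-\lambda)/(1+\lambda)$.

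\medskip
{\bf 4.} Next we build a market that repeats this trade until its entropy is used up. We use the soft covering lemma \cite{Wyner,Cuff}, in the following form. Suppose that a channel with finite alphabets has an input law with output law $P$ and mutual information $I$, and let $R>I$. Then there are lists of $\lceil e^{NR}\rceil$ input words of length $N$ such that the output of a uniformly chosen word is within total variation distance $o(1)$ of $P^{\otimes N}$, as $N\to\infty$.

Fix $n$ and a small $\delta>0$. Put $\delta_\xi=\delta\alpha_\xi$ and
\[
P_\xi=\frac{P-\delta_\xi Q_\xi}{1-\delta_\xi}.
\]
For small $\delta$ we have $P_\xi\ge uP$. Consider the channel that maps the input $1$ to $Q_\xi$ and the input $0$ to $P_\xi$. With Bernoulli$(\delta_\xi)$ input, its output law is $P$ and its mutual information is $\delta_\xi\KL(Q_\xi\|P)+O(\delta^2)$. Take a list of binary words from the lemma, at a rate $R_\xi$ that exceeds this information by $\delta^2$.

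The state is $Y=(\Xi,M)$. The label $\Xi$ is uniform on the $K$ orders, and $M$ is a uniform index in the list of $\Xi$. Write $c_1,\dots,c_N$ for the corresponding word. Distinct states are at distance $1$ if their labels agree, and at distance $2$ otherwise. Using the descriptions $Y$ and $\Xi$,
\begin{equation}\label{Sbound}
S[Y]\le H[Y]+H[\Xi]=\frac NK\Bigl(\delta\sum_\xi\alpha_\xi\KL(Q_\xi\|P)+O(\delta^2)\Bigr)+O(1).
\end{equation}
At time $t\le N$, informed traders draw their order from $(Q_\Xi-uP)/\nu$ if $c_t=1$, and from $(P_\Xi-uP)/\nu$ if $c_t=0$. We shall choose menus that make this optimal. Given $Y$, the orders are then the outputs of the channel. So the law of $(\Xi,X_1,\dots,X_N)$ is within $o(1)$ of the law in which $\Xi$ is uniform and the orders are independent with law $P$.

Let $\omega_t(\xi)=P(\Xi=\xi,\,c_t=1\,|\,\G_t)$. We have
\[
P(\Xi=\xi,\,X_t=\xi\,|\,\G_t)=P(\Xi=\xi\,|\,\G_t)\,P_\xi(\xi)+\omega_t(\xi)\bigl(Q_\xi(\xi)-P_\xi(\xi)\bigr).
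\]
Closeness in total variation implies closeness of conditional probabilities in $L^1$. So the left side tends to $P(\xi)/K$, and $P(\Xi=\xi\,|\,\G_t)$ tends to $1/K$, uniformly in $t\le N$. Since $P=P_\xi+\delta_\xi(Q_\xi-P_\xi)$ and $Q_\xi(\xi)\ne P_\xi(\xi)$, it follows that
\begin{equation}\label{omega}
\max_{t\le N}\E\bigl|\omega_t(\xi)-\delta\alpha_\xi/K\bigr|\to0\qquad(N\to\infty).
\end{equation}

Now fix $0<r<1$, and define the profit of each of the $K$ orders by
\[
\phi_t(x,Y)=\begin{cases}
-\ell_t(x)&\text{if }c_t=1\text{ and }\Xi=x,\\
r&\text{if }c_t=1\text{ and }\Xi\in\{+,-\}\setminus\{x\},\\
0&\text{otherwise.}
\end{cases}
\]
Order $x$ loses with probability $\omega_t(x)$, and wins with probability $\omega_t'(x)=\sum_{\xi\in\{+,-\}\setminus\{x\}}\omega_t(\xi)$. By \eqref{omega} and the choice of $\alpha$, both tend to $\delta\alpha_x/K$. Set
\[
\ell_t(x)=r\,\omega_t'(x)/\omega_t(x).
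\]
If some $\ell_t(x)$ is undefined or exceeds $1$, the market maker posts the zero menu instead. This has probability $o(1)$, uniformly in $t\le N$. She also posts the zero menu after time $N$.

All profits lie in $[-1,1]$, and for a given label each order has at most one nonzero profit. This gives (A1). The choice of $\ell_t$ gives (A2), and (A3) holds by construction. When $c_t=1$, informed traders avoid $\Xi$, and all the other orders they use are optimal. When $c_t=0$, or under the zero menu, every order is optimal. So (A4) holds, and
\[
\E[G]=N\nu r\,\frac\delta K\,(1+o(1)).
\]
Divide by \eqref{Sbound} and use \eqref{cost}. Letting $N\to\infty$, $\delta\to0$, $n\to\infty$ and $r\to1$, in this order, shows that the supremum of $\E[G]/S[Y]$ is at least $\nu/J(\nu)=T_*$.

For a GM market, take $r<w^2$ and use instead
\[
\ell_t(x)=r\,\frac{1+\lambda}{u(x)}\,\frac{\omega_t'(x)}{\omega_t(x)} .
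\]
Since $1\le(1+\lambda)/u(x)\le w^{-2}$, condition (A2) still holds and the zero menu is still rare. Moreover
\[
\E[\phi_t(x,Y)\one_{X_t=x}\,|\,\G_t]=P(x)\bigl(r(1+\lambda)\,\omega_t'(x)-\ell_t(x)u(x)\,\omega_t(x)\bigr)=0,
\]
which is \eqref{even}. Hence $T_{\rm GM}\ge w^2T_*$.

Finally, consider the binary model with $r=1$ and $P(Y=1)=p$. Eq.~\eqref{binary} gives $\gamma/\iota\to T$ as $\theta\to0$. The total information revealed is $H[Y]$. The posterior is a martingale, so it ever exceeds a fixed level $\theta_0$ with probability at most $p/\theta_0$. The information revealed afterwards is therefore at most $(p/\theta_0)\log2$, which is $o(H[Y])$ as $p\to0$. Letting $p\to0$ and then $\theta_0\to0$ gives $T_{\rm GM}\ge T$.

The upper bounds come from Theorem~\ref{t1}, and $w\to1$ as $\nu\to0$. This proves Theorem~\ref{t2}. \qed

\medskip
{\bf 5.} For Theorem~\ref{t3}, we first extract the entropy available at one scale $r$. Let $\F$ be the public history so far, and let $V$ be an $r$-description with cells $C_v$. We claim that one announcement, followed by sufficiently long trading, earns any amount less than
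\begin{equation}\label{stage}
\kappa\,r\,\bigl(H_{5r}[Y]-I(Y;\F)\bigr),
\end{equation}
provided $I(Y;\F)<\infty$.

Condition on $\F$. Let $p_v$ be the probability of $V=v$, and discard values with $p_v=0$. Call $v$ and $v'$ neighbours if $\operatorname{dist}(C_v,C_{v'})\le r$. Let $n_v$ be the total probability of the neighbours of $v$, including $v$ itself.

Draw $V'$ from $p$ conditioned on being a neighbour of $V$. Then $\operatorname{dist}(Y,C_{V'})\le2r$, so $V'$ defines a $5r$-description. Its conditional law given $V$ has relative entropy $\log(1/n_V)$ with respect to $p$. Therefore
\begin{equation}\label{cover}
H_{5r}[Y]\le I(Y;V')\le I(Y;\F)+I(V;V'\,|\,\F)\le I(Y;\F)+\E[\log(1/n_V)].
\end{equation}

The announcement will be a set of well separated cells, one of which is the true one. We use a weighted form of the random ordering argument for independent sets in graphs \cite{AS}. Give each $v$ an independent exponential clock of rate $p_v$, and keep those $v$ whose clock rings before the clocks of all their other neighbours. Let $\Pi$ be the law of the resulting set. This set contains no two distinct neighbours, and it contains $v$ with probability $p_v/n_v$.

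Given $V=v$, announce a set $A$ drawn from $\Pi$ conditioned to contain $v$. Then
\[
P(V=v,\,A\in da)=n_v\,\one_{v\in a}\,\Pi(da).
\]
So the law of $A$ has density $\Lambda(a)=\sum_{v\in a}n_v$ with respect to $\Pi$, and $P(V=v\,|\,A)=n_v/\Lambda(A)$ for $v\in A$. Since $\E[\log\Lambda(A)]$ is an average of relative entropies, it is nonnegative. Thus
\begin{equation}\label{pack}
H[V\,|\,A,\F]=\E[\log(1/n_V)]+\E[\log\Lambda(A)]\ge\E[\log(1/n_V)].
\end{equation}

For $v\in A$, the security $f_v(y)=\max\{r-\operatorname{dist}(y,C_v),0\}$ is $1$-Lipschitz. The cells in $A$ are more than $r$ apart, so $f_v(Y)=r\one_{V=v}$. It is thus a binary option, and we trade it as in Section~\ref{sec:model}. Follow a schedule that returns to each $v\in A$ infinitely often.

By \eqref{kappa} and the chain rule, the expected gain in $N$ steps is at least $\kappa r$ times the information that these steps reveal about $V$, given $A$ and $\F$. By the law of large numbers, the infinite sequence of orders determines $V$. So this information increases to $H[V\,|\,A,\F]$. Together with \eqref{cover} and \eqref{pack}, this proves \eqref{stage}.

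\medskip
{\bf 6.} It remains to combine the scales, in the spirit of the ultrametric skeletons of Mendel and Naor \cite{MN}. Write $H_\eps=H_\eps[Y]$. If $H_\eps=\infty$ for some $\eps>0$, then \eqref{stage} with $r=\eps/5$ and trivial $\F$ gives $G_{\max}=\infty$. So assume that every $H_\eps$ is finite.

Fix $s_0>0$, an integer $m\ge1$ and $s\in[s_0,21s_0]$. Run $m$ stages of finite length, at the decreasing scales $r_k=21^{m-k}s$. Use $r_k$-descriptions $V_k$ that are independent given $Y$, with $I(Y;V_k)$ arbitrarily close to $H_{r_k}$. The history before stage $k$ depends on $Y$ only through $V_1,\dots,V_{k-1}$. Its information about $Y$ is therefore at most $\sum_{i<k}I(Y;V_i)$. Summing \eqref{stage}, and using $\sum_{k>i}r_k\le r_i/20$, we find
\[
G_{\max}\ge\kappa\Bigl(\sum_{k=1}^mr_kH_{5r_k}-\frac1{20}\sum_{i=1}^{m-1}r_iH_{r_i}\Bigr).
\]
Average over $s$ with the probability measure $ds/(s\log21)$, and put $s_1=21^ms_0$. Then
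\[
G_{\max}\ge\frac\kappa{\log21}\Bigl(\frac15\int_{5s_0}^{5s_1}H_\eps\,d\eps-\frac1{20}\int_{21s_0}^{s_1}H_\eps\,d\eps\Bigr)\ge\frac\kappa{21}\int_{5s_0}^{5s_1}H_\eps\,d\eps,
\]
because $3/(20\log21)>1/21$. Let $m\to\infty$ and then $s_0\to0$. This gives the lower bound in \eqref{twosided}, using only GM markets of the stated kind. The upper bound follows from Theorem~\ref{t1} and \eqref{Jlow}. \qed

\section{Discussion}\label{sec:disc}

The inequality of \cite{TMZ} turns out to be one case of a general principle. If public information earns nothing and informed traders take their best opportunity, then every unit of profit releases information, at an exchange rate bounded in terms of $\nu$ alone. The relevant information is Shannon's, counted at each resolution and integrated over resolutions. Competition among market makers is not needed for the law. Its role is to make the temperature vanish as the noise traders disappear.

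Some quantitative questions remain. We have not found $T_{\rm GM}$ exactly, and we do not know whether $T_{\rm GM}\le\frac52T$ for all $\nu$. The extremal markets of Theorem~\ref{t2} use designed securities and ties between orders, so particular markets can have smaller constants, as the binary model does. The lower bound in Theorem~\ref{t3} uses announcements, and it degenerates as $\nu\to1$.

The assumptions also mark the limits of the result. All informed traders share the same knowledge, abstentions are observed, and each trader maximises the profit of his own trade. The last condition matters. A patient monopolist, as in Kyle's model \cite{Kyle}, can pass up a profitable order to protect his information. If he does so by trading at a publicly known frequency $\nu_s$, the Clausius inequality \eqref{clausius} still applies and limits what he can obtain by slowing down. Finding the corresponding law for hidden timing, and for traders with different private signals, seems the natural next step.

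\begin{thebibliography}{99}
\bibitem{PHS} J.~M.~R. Parrondo, J.~M. Horowitz and T.~Sagawa, ``Thermodynamics of information,'' {\em Nature Physics} 11, 131--139, 2015.
\bibitem{TMZ} L.~Touzo, M.~Marsili and D.~Zagier, ``Information thermodynamics of financial markets: the Glosten-Milgrom model,'' {\em J. Stat. Mech.}, 033407, 2021. arXiv:2010.01905.
\bibitem{GM} L.~R. Glosten and P.~R. Milgrom, ``Bid, ask and transaction prices in a specialist market with heterogeneously informed traders,'' {\em J. Financial Economics} 14, 71--100, 1985.
\bibitem{Carmier} P.~Carmier, ``Generalized second law of thermodynamics in the Glosten-Milgrom model,'' arXiv:2209.15429, 2022.
\bibitem{RVR} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' {\em J. Machine Learning Research} 17, 2016.
\bibitem{AAV} A.~R. Asadi, E.~Abbe and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' {\em NeurIPS}, 2018. arXiv:1806.03803.
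\bibitem{Dew} P.~Dewasurendra, ``Multiscale reward hedging from correct demonstrations,'' preprint, 2026.
\bibitem{Cai} Y.~Cai {\em et al.}, ``Efficient online inverse optimization with $O(d)$ regret,'' arXiv:2609.13440, 2026.
\bibitem{Sakaue} S.~Sakaue, ``Tight regret bound for online inverse linear optimization via multiscale matrix weights,'' arXiv:2609.26978, 2026.
\bibitem{Kol} A.~N. Kolmogorov, ``On the Shannon theory of information transmission in the case of continuous signals,'' {\em IRE Trans. Inf. Theory} 2, 102--108, 1956.
\bibitem{PR} E.~C. Posner and E.~R. Rodemich, ``Epsilon entropy and data compression,'' {\em Ann. Math. Statist.} 42, 2079--2125, 1971.
\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' {\em IEEE Trans. Inf. Theory} 21, 163--179, 1975.
\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' {\em IEEE Trans. Inf. Theory} 59, 7071--7096, 2013.
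\bibitem{AS} N.~Alon and J.~H. Spencer, {\em The Probabilistic Method}, 4th ed. Wiley, 2016 (the Caro--Wei bound).
\bibitem{MN} M.~Mendel and A.~Naor, ``Ultrametric skeletons,'' {\em Proc. Natl. Acad. Sci. USA} 110, 19256--19262, 2013.
\bibitem{Kyle} A.~S. Kyle, ``Continuous auctions and insider trading,'' {\em Econometrica} 53, 1315--1335, 1985.
\end{thebibliography}

\end{document}
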